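# The Price of Truncation in High Dimensional EM: Sharp Thresholds for Regression with Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The high dimensional EM algorithm of Wang, Gu, Ning and Liu ends each iteration by deleting all but $\hat s$ coordinates. We ask whether the irrelevant covariates that it deletes were doing anything useful. In regression with missing covariates they were: they keep the likelihood free of bad local maxima. Let $p$ be the missing probability, $d$ the dimension, $s^*$ the sparsity and $\tau=1+\mathrm{SNR}^2$. We establish two thresholds: (i) Without truncation, and for $s^*=o(d)$, population EM converges to the truth from almost every start up to $\mathrm{SNR}=(1-p)^{-(1+o(1))d/3}$. Beyond this level there are at least $2^{d-s^*}$ spurious local maxima. (ii) With truncation and a small stepsize $\eta$, the critical sparsity parameter is $\hat s\asymp s^*\tau^2/(p\eta^2)$ when $p\tau$ is large. Above it, the finite sample algorithm converges from almost every start in a ball, without resampling, with error of order $\sqrt{\hat s\log(ed/\hat s)/n}$. Below it, a randomly initialized run can miss every relevant covariate forever.

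## 1 Introduction

The expectation-maximization (EM) algorithm (Dempster et al., 1977) climbs a likelihood that is usually not concave, so its output depends on its start. Balakrishnan et al. (2014) prove that it converges from a good start in three standard models. Wang et al. (2014) carry this theory to $d\gg n$ by adding a truncation step (T-step), which keeps the $\hat s$ largest coordinates of each iterate.

One of the three models, regression with missing covariates, stands apart. Its guarantees need an *upper* bound on the signal-to-noise ratio, of the form $p\cdot\mathrm{SNR}^4\lesssim1$, in addition to a start near the truth.

The T-step is meant to discard irrelevant covariates, which contribute only statistical error. We ask what is lost computationally when they go. An irrelevant covariate that is sometimes missing acts as a source of noise whose variance EM can adjust. This has two opposite effects. It lets EM leave points at which some coefficient has the wrong sign. But under truncation it also lets irrelevant covariates imitate a discarded signal, and thereby keep that signal out. We quantify both effects.

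- **Without truncation**, we locate the signal-to-noise ratio at which the population likelihood acquires spurious local maxima. For $s^*=o(d)$ it is
$$\mathrm{SNR}=(1-p)^{-(1+o(1))\,d/3}.\tag{1.1}$$
For bounded $s^*$ we determine it up to a constant factor. See Theorems 4.1 and 4.2.

- **With truncation**, we locate the sparsity parameter at which bad fixed points disappear. When $p\tau$ is large and the nonzero coefficients have equal magnitudes, it is
$$\hat s\asymp\frac{s^*\tau^2}{p\,\eta^2}.\tag{1.2}$$
Above this level and for a small stepsize, the algorithm needs neither a warm start nor resampling. See Theorems 3.3–3.5.

Thus, at a given stepsize, the T-step lowers the tolerable signal-to-noise ratio from exponential in $d$ to order $(\hat s/s^*)^{1/4}$.

**Comparison with Related Work:** The closest results are those of Balakrishnan et al. (2014), Wang et al. (2014), Yi and Caramanis (2015) and Wu et al. (2016). All are local and restrict $p$ in terms of the signal-to-noise ratio. We allow every $p\in(0,1)$ and every signal-to-noise ratio, and to our knowledge (1.1) and (1.2) are both new. The restriction is often attributed to the minimax bound of Loh and Wainwright (2012a), but that bound concerns the statistical error and does not say where EM converges. Estimators other than EM need no warm start in this model (Loh and Wainwright, 2012b).

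For the other two standard models, global convergence is known in low dimensions (Xu et al., 2016; Daskalakis et al., 2017; Kwon et al., 2019). For mixtures with more components it fails (Jin et al., 2016; Zhang et al., 2026). Xu et al. (2018) show that redundant mixture weights can help EM. Here the redundant parameters are already in the model. Our use of an idle coordinate to find negative curvature is analogous to the rank deficiency argument of Journée et al. (2010).

Under restricted strong convexity, hard thresholding needs $\hat s/s^*$ of the order of the squared condition number in the worst case (Jain et al., 2014; Liu and Barber, 2018). From this work we take the comparison of discarded with retained coordinates. It does not predict (1.2), because our loss is not convex on sparse vectors. The curvature at the truth is at least $(1-p)/(1+p\tau)$, which would suggest a threshold smaller than (1.2) by a factor $p^3$.

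We also use uniform approximation of derivatives as in Mei et al. (2018), and saddle avoidance as in Lee et al. (2016).

**Notation:** We write $q=1-p$, and $\|\cdot\|$ for the Euclidean or spectral norm. The vector $\beta_{\mathcal S}$ equals $\beta$ on $\mathcal S$ and zero elsewhere, and $\mathbb R^{\mathcal S}$ is the space of such vectors. We write $\mathbb E[Z;\mathcal E]=\mathbb E[Z1_{\mathcal E}]$ and $\lambda=\hat s\log(ed/\hat s)$. Positive constants $C,c$ depend only on a lower bound for $q$, and $C_p,c_p$ depend only on $p$. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small.

We describe the model and the algorithm in §2. The results with and without truncation are in §3 and §4, and their proofs are in §5. We close in §6.

## 2 Methodology

### 2.1 Regression with Missing Covariates

Let $Y=X^\top\beta^*+V$, where $X\sim N(0,I_d)$ and $V\sim N(0,\sigma^2)$ are independent. The noise level is known, and we rescale so that $\sigma=1$. The vector $\beta^*$ has support $\mathcal S^*$ of size $s^*\ge1$. We set $\mathrm{SNR}=\|\beta^*\|$ and $\tau=1+\|\beta^*\|^2$.

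Each covariate is missing with probability $p\in(0,1)$, independently of everything else. Let $\mathcal M$ and $\mathcal O$ be the sets of missing and observed coordinates. For the $i$-th of $n$ independent samples, put
$$v_i=1+\|\beta_{\mathcal M_i}\|^2,\qquad \xi_i=y_i-x_i^\top\beta_{\mathcal O_i}.$$
Up to a constant, the average negative log-likelihood and its expectation are
$$L_n(\beta)=\frac1{2n}\sum_{i=1}^n\Big(\log v_i+\frac{\xi_i^2}{v_i}\Big),\qquad L(\beta)=\frac12\mathbb E\Big[\log v+\frac rv\Big],\tag{2.1}$$
where the last expectation is over $\mathcal M$, and
$$v=1+\|\beta_{\mathcal M}\|^2,\qquad r=1+\|\beta^*_{\mathcal M}\|^2+\|(\beta-\beta^*)_{\mathcal O}\|^2 .$$

### 2.2 High Dimensional EM Algorithm

The E-step computes
$$Q_n(\beta';\beta)=\frac1n\sum_{i=1}^n\Big(y_i\mu_i^\top\beta'-\frac12\beta'^\top K_i\beta'\Big),$$
where $\mu_i$ and $K_i$ are the conditional first and second moments of the covariates:
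$$\mu_i=(x_i)_{\mathcal O_i}+\frac{\xi_i}{v_i}\beta_{\mathcal M_i},\qquad K_i=\mu_i\mu_i^\top+\mathrm{diag}(1_{\mathcal M_i})-\frac{\beta_{\mathcal M_i}\beta_{\mathcal M_i}^\top}{v_i}.$$
This exact E-step is also used by Yi and Caramanis (2015). Formula (A.10) of Wang et al. (2014), following Balakrishnan et al. (2014), replaces the missing-by-missing block of $K_i$ with the identity. That variant differs from their general definition of $Q_n$, and we make no claim about it.

Since $\nabla_1Q_n(\beta;\beta)=-\nabla L_n(\beta)$, the algorithm of Wang et al. (2014) with a gradient ascent M-step and stepsize $\eta\in(0,1]$ takes the following form.

> **Algorithm 1.** Set $\beta^{(0)}=\mathrm{trunc}(\beta^{\rm init})$. For $t=0,1,\dots$:
>
> **E-step and M-step:** $\beta^{(t+0.5)}=\beta^{(t)}-\eta\nabla L_n(\beta^{(t)})$.
>
> **T-step:** $\beta^{(t+1)}=\mathrm{trunc}(\beta^{(t+0.5)})$.

Here $\mathrm{trunc}$ keeps $\hat s$ entries of largest magnitude, with ties broken arbitrarily.

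The population M-steps without truncation are
$$M(\beta)=\beta-\Sigma_\beta^{-1}\nabla L(\beta)\quad\text{(maximization)},\qquad M(\beta)=\beta-\eta\nabla L(\beta)\quad\text{(gradient ascent)},\tag{2.2}$$
where $\Sigma_\beta=\mathbb EK_1\succeq q^dI_d$.

## 3 Theory of Computation and Estimation

We begin with a definition and a condition.

**Definition 3.1.** A vector $\beta$ is a *stable fixed point* if it is supported in a set $\mathcal S$ of size $\hat s$ such that
$$[\nabla L_n(\beta)]_{\mathcal S}=0,\qquad[\nabla^2L_n(\beta)]_{\mathcal S,\mathcal S}\succeq0,\qquad\eta\max_{j\notin\mathcal S}|\partial_jL_n(\beta)|\le\min_{k\in\mathcal S}|\beta_k|.$$

**Condition 3.2** Size$(R)$. We have $R\ge2\sqrt\tau$, $d\ge2\hat s$, and
$$\hat s\ge\frac Cp\max\Big\{\frac{s^*\tau^2}{\eta^2},\ \frac1p,\ \log R\Big\},\qquad n\ge\frac{CR^{10}}{p^2}\lambda .$$

The first term in the maximum is the essential one. We have not optimized the polynomial factors in the sample size or in the error bound below.

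### 3.1 Main Results

**Theorem 3.3.** Under Condition Size$(R)$, with probability at least $1-2e^{-\lambda}$, every stable fixed point with $\|\beta\|\le R$ satisfies
$$\|\beta-\beta^*\|\le\frac{C\tau^{5/2}}p\sqrt{\frac{\hat s\log(ed/\hat s)}n}.\tag{3.1}$$

*Proof.* Given in §5.2. □

For a small stepsize, the algorithm finds such a point.

**Theorem 3.4.** Let $R_0\ge\sqrt\tau$ and $\eta\le c/R_0^2$. Assume Condition Size$(R)$ for some $R\ge CR_0^2/p^4$. With probability at least $1-3e^{-\lambda}$ the following holds. For Lebesgue almost every $\beta^{\rm init}$ with $\|\beta^{(0)}\|\le R_0$, Algorithm 1 converges to a limit that satisfies (3.1).

*Proof.* Given in §5.2. □

For fixed $p,\tau,R_0,\eta$, we may take $\hat s\asymp s^*$ and $n\gtrsim s^*\log(ed/s^*)$. The error is then of order $\sqrt{s^*\log(ed/s^*)/n}$, which is the minimax rate even with complete data (Raskutti et al., 2011). For comparison, Wang et al. (2014) obtain $s^*\sqrt{\log d\log n/n}$ with a warm start and resampling.

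The next theorem is a converse. Let $\mathcal T$ be the set of vectors $\beta$ such that

- $\beta$ has exactly $\hat s$ nonzero entries, all outside $\mathcal S^*$;
- their magnitudes are within a factor $2$ of each other;
- $\tau/(16p)\le\|\beta\|^2\le R_0^2$.

**Theorem 3.5.** Suppose that $p\tau\ge C$, $R_0^2\ge C\tau/p$, $d\ge2\hat s+s^*$, and
$$\frac{4\log R_0}p\le\hat s\le\frac{c\,\tau^3}{p\eta^2\|\beta^*\|_\infty^2}.\tag{3.2}$$
There is an $n_0=n_0(p,\tau,\eta,\hat s,R_0)$ such that, for $n\ge n_0\log d$, the following holds with probability at least $1-e^{-\lambda}$. The set $\mathcal T$ contains a stable fixed point, and Algorithm 1 never leaves $\mathcal T$ once it is there.

*Proof.* Given in §5.2. □

### 3.2 Implications for Random Initialization

For signals with entries of equal magnitude, the two bounds on $\hat s$ match.

**Corollary 3.6.** Let the nonzero entries of $\beta^*$ have equal magnitudes. Let $p\tau\ge C$, $R_0^2=C\tau/p$ and $\eta\le c/R_0^2$. Draw
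$$\beta^{\rm init}\sim N\Big(0,\frac{\tau}{2p\hat s\log d}I_d\Big)$$
independently of the data. Let $d\to\infty$ and $n/\log d\to\infty$, with the other parameters fixed. With probability tending to one:

- if $\hat s\ge Cs^*\tau^2/(p\eta^2)$, Algorithm 1 converges to a limit satisfying (3.1);
- if $4p^{-1}\log R_0\le\hat s\le cs^*\tau^2/(p\eta^2)$, every iterate vanishes on $\mathcal S^*$.

*Proof.* The $\hat s$ largest magnitudes among $d$ standard Gaussians are all $(1+o_{\mathbb P}(1))\sqrt{2\log d}$, and their positions are uniform. Hence $\beta^{(0)}\in\mathcal T$ with probability tending to one. The first claim follows from Theorem 3.4, since $1/p$ and $\log(CR_0^2/p^4)$ are $O(\tau)$. The second follows from Theorem 3.5, since $\|\beta^*\|_\infty^2\le\tau/s^*$. □

## 4 Theory without Truncation

We now show that the T-step is the cause of this failure. Consider the population iteration $\beta^{(t+1)}=M(\beta^{(t)})$ from (2.2).

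**Theorem 4.1.** Suppose that $\sqrt\tau\le c_p\,q^{-(d-s^*)/3}$. Then $\nabla^2L$ has a negative eigenvalue at every stationary point other than $\beta^*$. Moreover:

- The maximization implementation converges to $\beta^*$ from almost every $\beta^{(0)}\in\mathbb R^d$.
- If $R_0\ge\sqrt\tau$ and $\eta\le c/R_0^2$, the gradient ascent implementation converges to $\beta^*$ from every $\beta^{(0)}$ with $\|\beta^{(0)}\|\le R_0$ and no zero entry outside $\mathcal S^*$.

*Proof.* Given in §5.3. □

**Theorem 4.2.** Suppose that $\|\beta^*\|_\infty\ge32\,p^{-1}q^{-d/3}$. Then $L$ has at least $2^{d-s^*}$ local minimizers other than $\beta^*$. The maximization implementation fails to converge to $\beta^*$ from a nonempty open set of starts.

*Proof.* Given in §5.3. □

Since $\|\beta^*\|_\infty\ge\|\beta^*\|/\sqrt{s^*}$, these theorems prove (1.1).

They also isolate the effect of the T-step. Take the second case of Corollary 3.6, with $\sqrt\tau\le c_pq^{-\hat s/3}$, and start the untruncated population iteration at the same $\beta^{(0)}\in\mathcal T$ with the same stepsize. By (5.1) below, the coordinates outside $\mathrm{supp}(\beta^{(0)})\cup\mathcal S^*$ stay at zero. Theorem 4.1 applies to the other $\hat s+s^*$ coordinates, so this run converges to $\beta^*$. With the T-step, it never selects a relevant covariate.

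## 5 Proof of Main Results

### 5.1 Structure of the Likelihood

Write $b=\beta^*$, $\delta=\beta-b$, $U=\|\beta\|^2$ and $g=\nabla L(\beta)$. After changing signs of covariates, we may assume $b_j\ge0$ for all $j$. Define
$$H=\mathbb E\frac1v,\quad D=\mathbb E\frac r{v^2},\quad A_j=\mathbb E\Big[\frac1v;j\in\mathcal O\Big],\quad D_j=\mathbb E\Big[\frac r{v^2};j\in\mathcal M\Big],\quad\kappa_j=H-D_j .$$
Differentiating (2.1) gives
$$g=\mathbb E\Big[\frac{\delta_{\mathcal O}}v+\frac{v-r}{v^2}\beta_{\mathcal M}\Big],\qquad g_j=\kappa_j\beta_j-A_jb_j,\tag{5.1}$$
$$\partial_j^2L=\kappa_j+2\beta_j^2\,\mathbb E\Big[\frac{2r-v}{v^3};j\in\mathcal M\Big].\tag{5.2}$$
Since $r=\tau+\|\beta_{\mathcal O}\|^2-2\langle\beta_{\mathcal O},b\rangle$, we also have
$$\langle g,\beta\rangle=1+D-(\tau+1)H+\mathbb E\big[\langle\beta_{\mathcal O},b\rangle/v\big].\tag{5.3}$$

We use three elementary facts throughout.

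- Observing a coordinate can only decrease $v$. Hence $qH\le A_j\le H$, with $A_j=qH$ if $\beta_j=0$.
- By Jensen's inequality, $1/(1+pU)\le H\le1$.
- Each missing pattern contributes a Kullback–Leibler divergence to $L(\beta)-L(b)$. Keeping only the pattern $\mathcal M=\emptyset$ gives $L(\beta)-L(b)\ge q^d\|\delta\|^2/2$.

**Lemma 5.1.** (a) If $\beta_jb_j\le0$ and the event $\mathcal E$ does not depend on whether $j$ is missing, then
$$\mathbb E[r/v^2;\,j\in\mathcal M,\ \mathcal E]\le p\,\mathbb E[r/v^2;\mathcal E].$$
In particular $\kappa_j\ge H-pD$, with equality if $\beta_j=0$.

(b) If $b_j=b_k=0$ and $|\beta_j|>|\beta_k|$, then $\kappa_j>\kappa_k$.

*Proof.* For (a), moving $j$ from $\mathcal O$ to $\mathcal M$ adds $\beta_j^2\ge0$ to $v$ and $b_j^2-\delta_j^2\le0$ to $r$. For (b), pair each pattern in which $j$ is missing and $k$ is observed with the equally likely pattern in which their roles are exchanged. The first has larger $v$ and smaller $r$, so $D_j<D_k$. □

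The next lemma drives both thresholds. It bounds the entire error by the part of the signal that is underestimated or has the wrong sign. Define
$$\mathcal W=\{j:b_j>0,\ \beta_j<qb_j/2\},\qquad\Gamma=\sum_{j\in\mathcal W}b_j|\delta_j|.$$

**Lemma 5.2.** (a) If $g=0$ and $\mathcal W=\emptyset$, then $\beta=b$.

(b) Suppose that an event $\mathcal E$ and a number $\Lambda\ge1$ satisfy $\mathbb E[1/v;\mathcal E^c]\le qH/2$ and $\mathbb E[r/v^2;\mathcal E]\le\Lambda H$. Then
$$\|\delta\|^2\le\frac{24\Lambda}{q^3}\Big(\frac{\|g_{\mathrm{supp}(\beta)}\|\,\|\delta\|}H+\Gamma\Big).$$

*Proof.* We test the gradient against a vector that moves each $\beta_j^2$ linearly toward $b_j^2$, which produces a sum of squares. The details are in §A.1. □

### 5.2 Proof of Results with Truncation

We need three more lemmas. They control the statistical error, confine the iterates, and exclude degenerate samples. Their proofs are in §A.2–§A.4.

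**Lemma 5.3.** Let $R\ge\sqrt\tau$, $d\ge2\hat s$, $n\ge\lambda$ and $\epsilon=CR^3\sqrt{\lambda/n}$. With probability at least $1-e^{-\lambda}$, for all $|\mathcal J|\le2\hat s$ and all $\beta\in\mathbb R^{\mathcal J}$ with $\|\beta\|\le R$,
$$|L_n-L|\le\epsilon,\qquad\|[\nabla L_n-\nabla L]_{\mathcal J}\|\le\epsilon,\qquad\|[\nabla^2L_n-\nabla^2L]_{\mathcal J,\mathcal J}\|\le\epsilon .$$

**Lemma 5.4.** Let $B\ge C\sqrt\tau/p^2$ and $\|\beta\|_\infty\le B$.

(a) If $|\beta_j|=B$, then $\mathrm{sign}(\beta_j)g_j\ge H$.

(b) If $\|\beta\|\ge B^2$, then $\langle g,\beta\rangle\ge1/2$ and $\|g\|\le3$.

**Lemma 5.5.** Let $d\ge2\hat s$ and $n\ge C\lambda$. With probability at least $1-e^{-\lambda}$:

(a) $\nabla L_n(\beta)\ne0$ whenever $\beta$ has fewer than $\hat s$ nonzero entries.

(b) For all $\mathcal S,\mathcal S'$ of size $\hat s$, Lebesgue null sets have null preimages under the map
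$$G_{\mathcal S,\mathcal S'}:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S'},\qquad\beta\mapsto[\beta-\eta\nabla L_n(\beta)]_{\mathcal S'}.$$

**Proof of Theorem 3.3:** Work on the event of Lemma 5.3. By Condition 3.2, $\epsilon\le cp/R^2$. Let $\beta$ be a stable fixed point with index set $\mathcal S$ and $\|\beta\|\le R$. Then $H\ge1/(2R^2)$, $r\le5R^2$ and $\|g_{\mathcal S}\|\le\epsilon$.

Put $\mathcal N=\mathcal S\setminus\mathcal S^*$ and $m=|\mathcal N|\ge\hat s/2$. Choose $k\in\mathcal N$ to minimize $a=|\beta_k|$. Then $a^2\le\|\delta\|^2/m$.

*Step 1: curvature along $k$.* Let $\bar v$ and $\bar r$ be $v$ and $r$ without the contribution of coordinate $k$. Thus $(v,r)=(\bar v+a^2,\bar r)$ if $k$ is missing, and $(v,r)=(\bar v,\bar r+a^2)$ otherwise.

Let $\ell=p(m-1)/2$. By Chernoff's bound, outside an event of probability at most $e^{-\ell/4}$, at least $\ell$ coordinates of $\mathcal N\setminus\{k\}$ are missing. In that case $a^2\le\bar v/\ell$. Hence (5.2) gives
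$$-\epsilon\le\partial_k^2L\le H-p\,\mathbb E\Big[\frac{\bar r}{(\bar v+a^2)^2}\Big(1-\frac{4a^2}{\bar v+a^2}\Big)\Big]\le H-p\Big(1-\frac6\ell\Big)\mathbb E\frac{\bar r}{\bar v^2}+20R^2e^{-\ell/4}.$$
Since $q\,\mathbb E[1/\bar v]=A_k\le H$, we also have
$$D\le\mathbb E\frac{\bar r+a^2}{\bar v^2}\le\mathbb E\frac{\bar r}{\bar v^2}+\frac H{q\ell}+R^2e^{-\ell/4}.$$
Combining these bounds,
$$(1-6/\ell)\,pD\le H\big(1+1/(q\ell)+2R^2\epsilon+42R^4e^{-\ell/4}\big).$$
Condition 3.2 makes $\ell$ at least a large multiple of $1/p+\log R$. Therefore
$$pD\le(1+\gamma)H,\qquad\gamma=pq^4/200.\tag{5.4}$$

*Step 2: retained coordinates.* Let $j\in\mathcal W\cap\mathcal S$. By (5.1), $qHb_j\le\kappa_j\beta_j+|g_j|$.

If $\beta_j<0$, then Lemma 5.1(a) and (5.4) give $\kappa_j\beta_j\le\gamma H|\delta_j|$. If $\beta_j\ge0$, then $\kappa_j\beta_j\le qHb_j/2$. In both cases $b_j\le(2/q)(\gamma|\delta_j|+|g_j|/H)$, so
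$$\Gamma\le\frac2q\Big(\gamma\|\delta\|^2+\frac{\epsilon\|\delta\|}H\Big)+\|b_{\mathcal S^c}\|^2 .$$
Apply Lemma 5.2(b) with $\mathcal E$ the whole space and $\Lambda=2/p$. The term containing $\gamma$ is at most $\|\delta\|^2/2$, and we obtain
$$\|\delta\|^2\le\frac Cp\|b_{\mathcal S^c}\|^2+\frac{C\epsilon^2}{p^2H^2}.\tag{5.5}$$
Since $\epsilon\le pH$, this implies $U\le C\tau/p$, and hence $1/H\le C\tau$.

*Step 3: discarded coordinates.* For $j\notin\mathcal S$ we have $g_j=-qHb_j$. The last condition in Definition 3.1, together with Lemma 5.3 on $\mathcal S\cup\mathcal S^*$, gives
$$qH\|b_{\mathcal S^c}\|\le\sqrt{s^*}\,a/\eta+\epsilon .$$
Substituting into (5.5),
$$\|\delta\|^2\le\frac{Cs^*\tau^2}{p\eta^2\hat s}\|\delta\|^2+\frac{C\tau^2\epsilon^2}{p^2}.$$
The first coefficient is at most $1/2$, so $\|\delta\|\le C\tau\epsilon/p\le1$. In particular $\|\beta\|\le2\sqrt\tau$. Repeating the argument on the event of Lemma 5.3 with radius $2\sqrt\tau$ gives (3.1). □

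**Proof of Theorem 3.4:** Work on the two events just used and on the event of Lemma 5.5.

*Step 1: smoothness.* We have $\|\nabla v\|\le2\sqrt v$ and $\|\nabla r\|\le2\sqrt r$, and both Hessians have norm at most $2$. So the first two derivatives of $\log v+r/v$ are at most $C(1+r/v)$, and
$$\|\nabla L\|+\|\nabla^2L\|\le C(1+L).$$
By Grönwall's inequality,
$$L(\beta)\le5R_0^2\quad\Longrightarrow\quad\|\nabla L\|+\|\nabla^2L\|\le CR_0^2\ \text{ on the unit ball around }\beta.\tag{5.6}$$
Note also that $L(\beta^{(0)})\le3R_0^2$.

*Step 2: confinement.* Let $B=CR_0/p^2$ with the constant of Lemma 5.4. By hypothesis we may assume $R\ge B^2+2$. We show by induction that each iterate satisfies
$$L_n(\beta)\le L_n(\beta^{(0)}),\qquad\|\beta\|_\infty\le B,\qquad\|\beta\|\le B^2+1.$$
For such a $\beta$ we have $L(\beta)\le3R_0^2+2\epsilon$, so (5.6) applies.

Let $\beta+\Delta$ be the next iterate. It is a nearest $\hat s$-sparse vector to $\beta-\eta\nabla L_n(\beta)$, and $\beta$ is a competitor. Hence $\langle\nabla L_n(\beta),\Delta\rangle\le-\|\Delta\|^2/(2\eta)$. By Lemma 5.3 and (5.6), $\|\Delta\|\le C\eta R_0^2\le1$, and then
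$$L_n(\beta+\Delta)\le L_n(\beta)-\|\Delta\|^2/(4\eta).\tag{5.7}$$

A coordinate with $|\beta_j|\le B-1$ stays in $[-B,B]$. Suppose $\beta_j>B-1$; the negative case is symmetric. Let $\beta'$ be $\beta$ with its $j$-th entry raised to $B$. By (5.6), $\beta_j-\eta g_j$ increases along the segment from $\beta$ to $\beta'$. Lemma 5.4(a) then gives
$$\beta_j-\eta\,\partial_jL_n(\beta)\le B-\eta H(\beta')+\eta\epsilon\le B.$$

Finally, the bound on the norm is clear if $\|\beta\|\le B^2$. Otherwise Lemma 5.4(b) gives
$$\|\beta+\Delta\|^2\le U-2\eta(1/2-\epsilon R)+16\eta^2\le U.$$
This completes the induction.

*Step 3: convergence.* By (5.7) the steps tend to zero, so the set of limit points is connected. Each limit point $\bar\beta$ is a nearest $\hat s$-sparse vector to $\bar\beta-\eta\nabla L_n(\bar\beta)$. If it had fewer than $\hat s$ nonzero entries, this would force $\nabla L_n(\bar\beta)=0$, contrary to Lemma 5.5(a).

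By connectedness, all limit points therefore share one support $\mathcal S$ of size $\hat s$. The algorithm is eventually gradient descent on $\mathbb R^{\mathcal S}$. By (5.7) and Lemma B.1 it converges. Its limit satisfies the first and third conditions of Definition 3.1.

*Step 4: stability.* By (5.6) and Lemma 5.3, $G_{\mathcal S,\mathcal S}$ is a local diffeomorphism at the limit. If the second condition of Definition 3.1 fails, its Jacobian there has an eigenvalue greater than $1$.

Cover all fixed points with these two properties by countably many of the neighborhoods in Lemma B.2. A run converging to such a point has an iterate in one of the corresponding null sets. Each iterate is the image of a coordinate projection of $\beta^{\rm init}$ under a finite composition of maps $G_{\mathcal S,\mathcal S'}$, and there are countably many such compositions. By Lemma 5.5(b), these initializations form a null set. For all others, Theorem 3.3 applies to the limit. □

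**Proof of Theorem 3.5:** We first show that the population step maps $\mathcal T$ into its relative interior. Let $\beta\in\mathcal T$ have support $\mathcal S$, and let $N=|\mathcal M\cap\mathcal S|$. Then $v\ge NU/(4\hat s)$ and $r\le\tau+U\le17U$. Moreover,
$$\mathbb E[N^{-2};N\ge1]\le6\,\mathbb E\frac1{(N+1)(N+2)}\le\frac6{(p\hat s)^2},\qquad\mathbb P(N=0)\le R_0^{-4}.$$
Thus $\mathbb Ev^{-2}\le100/(pU)^2$. By Lemma 5.1(a), for $k\in\mathcal S$,
$$H\le\frac{10}{pU},\qquad D\le\frac{1700}{p^2U}\le1,\qquad|\kappa_k|\le\frac{1700}{pU}\le\frac1{10},\qquad\|g_{\mathcal S}\|^2\le\frac{1700^2}{p^2U}<1.$$
Here we used that $p^2U\ge p\tau/16$ is large. The M-step multiplies each $\beta_k$ by $1-\eta\kappa_k\in[0.9,1.1]$.

*The support is unchanged.* After the M-step, the entries in $\mathcal S$ have magnitude at least $\sqrt{\tau/(p\hat s)}/9$. The other entries equal $\eta qHb_j\le160\eta\|b\|_\infty/\tau$. By (3.2), the second bound is at most half of the first.

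*All ratios become smaller than $2$.* If $|\beta_j|>|\beta_k|$, then $|\beta_j/\beta_k|$ strictly decreases by Lemma 5.1(b). Otherwise its new value is at most $11/9$.

*The norm moves strictly inside its range.* The new squared norm is
$$U^+=U-2\eta\langle g,\beta\rangle+\eta^2\|g_{\mathcal S}\|^2\in[0.81U,\,1.21U],$$
and (5.3) reads $\langle g,\beta\rangle=1+D-(\tau+1)H$.

- If $U\le\tau/(8p)$, then $(\tau+1)H\ge\tau/(1+\tau/8)\ge4$, so $U^+>U$.
- If $U\ge R_0^2/2$, then $(\tau+1)H\le1/2$, so $U^+<U$.

Together with the bounds on $U^+/U$, this gives $\tau/(16p)<U^+<R_0^2$ for every $\beta\in\mathcal T$.

The same argument applies to every smaller stepsize. So any minimizer of $L$ over $\mathcal T$ is stationary on its support, since otherwise a small step would lower $L$ within $\mathcal T$. It is therefore fixed by the step, and lies in the relative interior.

By compactness, all the strict inequalities above hold with a positive margin. So does the gap between the minimum of $L$ on $\mathcal T$ and its minimum on the relative boundary. These margins do not depend on $\mathcal S$ or $d$. By Lemma 5.3, they persist for $L_n$ when $n\ge n_0\log d$. Hence $\mathcal T$ is invariant, and a minimizer of $L_n$ over $\mathcal T$ is a stable fixed point. □

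### 5.3 Proof of Results without Truncation

Now let $\mathcal N=\{k:b_k=0\}$ and $m=d-s^*$. At a stationary point, $\kappa_j\beta_j=A_jb_j$ and $\kappa_j\le H$. So if $b_j>0$, either $\beta_j\ge qb_j$, or $\beta_j<0$ and $\kappa_j<0$. Thus $\mathcal W$ is the set of coordinates with the wrong sign. Lemmas 5.2(a) and 5.1(a) now give
$$H-pD<0\quad\text{at every stationary point }\beta\ne b.\tag{5.8}$$
By (5.2) and Lemma 5.1(a), any $k\in\mathcal N$ with $\beta_k=0$ then has $\partial_k^2L=\kappa_k=H-pD<0$.

**Proof of Theorem 4.1:** The hypothesis makes $q^m\tau^{3/2}$ small and $m$ large. We claim that every stationary point $\beta\ne b$ has a zero entry in $\mathcal N$. By the preceding remark, this gives the negative eigenvalue.

Suppose not. Then $\kappa_k=0$ on $\mathcal N$, so by Lemma 5.1(b) these entries share one magnitude $a$. Let $N=|\mathcal M\cap\mathcal N|$ and $\mathcal E=\{N\ge1\}$. Summing $D_k=H$ over $\mathcal N$ gives
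$$\mathbb E[Nr/v^2]=mH.\tag{5.9}$$

*Step 1: patterns in $\mathcal E$.* Condition on $\mathcal M\cap\mathcal S^*$. Then $v=v_0+Na^2$ and $r=r_0+(m-N)a^2$ with constants $v_0,r_0\ge1$. On $\mathcal E$,
$$\frac r{v^2}=\frac{N^2}{v^2}\big(r_0w_1+a^2w_2\big),\qquad w_1=\frac1{N^2},\quad w_2=\frac{m-N}{N^2}.$$
The factor $N^2/v^2$ increases with $N$. Apply Chebyshev's association inequality under the law of $N$ tilted by $w_i1_{\mathcal E}$. This gives
$$\mathbb E[Nr/v^2]\ge\min(\theta_1,\theta_2)\,\mathbb E[r/v^2;\mathcal E],\qquad\theta_i=\frac{\mathbb E[Nw_i;\mathcal E]}{\mathbb E[w_i;\mathcal E]}.$$
The $\theta_i$ depend only on $m$ and $p$. Since $N/m$ concentrates at $p$ with exponentially small tails, $\theta_i/(pm)\to1$ as $m\to\infty$. By (5.9),
$$p\,\mathbb E[r/v^2;\mathcal E]\le(1+\gamma)H,\qquad0\le\gamma=\gamma(p,m)\to0.\tag{5.10}$$

*Step 2: patterns outside $\mathcal E$.* We show that $\mathbb E[1/v;\mathcal E^c]\le qH/2$. Otherwise, since $\mathbb P(\mathcal E^c)=q^m$, we have $H\le2q^{m-1}$. By Cauchy–Schwarz, also $\mathbb Ev^{-2}\ge q^{2-m}H^2/4$. Hence
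$$D\ge q\|\delta\|^2\,\mathbb Ev^{-2}\ge\tfrac14q^{3-m}H^2\|\delta\|^2\ge H\|\delta\|\|b\|-q^{m-3}\|b\|^2 .$$
On the other hand, (5.3) gives $1+D\le(\tau+1)H+H\|\delta\|\|b\|$. Together these yield $1\le5\tau q^{m-3}$, contrary to the hypothesis.

*Step 3: wrong signs.* Lemma 5.2(b) now applies with $\Lambda=2/p$ and gives
$$\|\delta\|\le C_p\|b_{\mathcal W}\|.\tag{5.11}$$
In particular, $\|\delta\|\le C_p\sqrt\tau$ and $1/H\le C_p\tau$.

For $j\in\mathcal W$, stationarity, Lemma 5.1(a) and (5.10) give
$$qHb_j\le|\beta_j|(D_j-H)\le\gamma H|\beta_j|+\mathbb E\big[|\beta_j|\,r/v^2;\ j\in\mathcal M,\ \mathcal E^c\big].$$
We have $r\le2v+2\|\delta\|^2$ and $\|\beta_{\mathcal M\cap\mathcal W}\|\le\min(\|\delta\|,\sqrt v)$. Taking the Euclidean norm over $j\in\mathcal W$ and using Minkowski's inequality,
$$qH\|b_{\mathcal W}\|\le\gamma H\|\delta\|+2q^m\|\delta\|(1+\|\delta\|).$$
With (5.11), this yields $\|\delta\|\le C_p(\gamma+q^m\tau^{3/2})\|\delta\|<\|\delta\|$. This contradiction proves the claim.

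*Step 4: dynamics.* The maximization step lowers $L$ by at least $g^\top\Sigma_\beta^{-1}g/2$, by the usual EM inequality. The gradient step lowers it by at least $\eta\|g\|^2/2$, by (5.6). Since $L$ is coercive, the iterates are bounded and all limit points are stationary. If $b$ is a limit point, then $L(\beta^{(t)})\downarrow L(b)$ and $\beta^{(t)}\to b$.

For $k\in\mathcal N$, the analytic map $M$ commutes with a sign change of coordinate $k$. Thus $M(\beta)_k=\phi_k(\beta)\beta_k$ with $\phi_k$ analytic.

- For the gradient step, $\phi_k=1-\eta\kappa_k>0$ everywhere.
- For the maximization step, $\Sigma_\beta e_k=e_k$ when $\beta_k=0$. Hence $\phi_k=1-\kappa_k$ at a stationary point with $\beta_k=0$. In particular $\phi_k(b)=1-qH>0$. So the analytic function $\phi_k\circ M^t$ is not identically zero, and it vanishes only on a null set.

For the stated starts, therefore, $u(\beta)=\min_{k\in\mathcal N}|\beta_k|$ is positive at every iterate.

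Suppose $b$ is not a limit point. By the claim, $u(\beta^{(t)})\to0$. Near a limit point $\bar\beta$, the coordinates $k\in\mathcal N$ with $\bar\beta_k=0$ have $\phi_k>1$ by (5.8). The other coordinates in $\mathcal N$ stay away from zero. Thus $u\circ M\ge u$ on a neighborhood of the limit set. So $u(\beta^{(t)})$ is positive and eventually nondecreasing, which is a contradiction. □

**Proof of Theorem 4.2:** Let $B=b_1=\|b\|_\infty$. By coercivity, $L$ attains its minimum over the half-space $\{\beta_1\le-1\}$. We show that no minimizer lies on the boundary. Suppose that a minimizer has $\beta_1=-1$.

For $k\ne1$ we have $\beta_kb_k\ge0$, since otherwise a sign change lowers $L$. Then $\kappa_k\ge0$. This follows from (5.1) if $\beta_k\ne0$, and from (5.2) if $\beta_k=0$. Since $r\ge B^2$ for every pattern,
$$\mathbb E[v^{-2};k\in\mathcal M]\le H/B^2\qquad(k\ne1).$$

Let $\mathcal F$ be the event that some coordinate other than the first is missing. It is empty if $d=1$. Otherwise choose $k\ne1$ with $|\beta_k|$ smallest. On $\mathcal F$, making $k$ missing at most doubles $v$. Hence
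$$\mathbb E[v^{-2};\mathcal F]\le\Big(1+\frac{4q}p\Big)\frac H{B^2}\le\frac{4H}{pB^2}.$$
By Cauchy–Schwarz, $H\le q^{d-1}+\sqrt{4H/(pB^2)}$. This implies
$$H\le2q^{d-1}+4/(pB^2).\tag{5.12}$$

Optimality at the boundary requires $g_1\le0$, that is, $D_1\le H+A_1B\le2BH$. The single pattern $\mathcal M=\{1\}$ gives $D_1\ge pq^{d-1}B^2/4$. By (5.12),
$$pq^{d-1}B/8\le2q^{d-1}+4/(pB^2).$$
Since $B\ge32/p$, this forces $B^3q^{d-1}\le64/p^2$, contrary to the hypothesis.

So every minimizer lies in the open half-space and is a local minimizer of $L$. By (5.8) and the remark after it, its entries in $\mathcal N$ are all nonzero. Changing their signs gives $2^m$ local minimizers.

Finally, let $L_0$ be the minimum value. As $\zeta\downarrow0$, the open sets $\{\beta_1<-1,\ L<L_0+\zeta\}$ shrink to the compact set of minimizers. The map $M$ is continuous, fixes these minimizers, and does not increase $L$. So for small $\zeta$ this open set is invariant under $M$. □

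## 6 Conclusion

In regression with missing covariates, each irrelevant covariate raises the tolerable signal-to-noise ratio of population EM by a factor of about $(1-p)^{-1/3}$. Truncation replaces this exponential gain by a polynomial one, and the sparsity parameter must then scale as $s^*\tau^2/(p\eta^2)$. With that choice and a small stepsize, the high dimensional EM algorithm needs no warm start.

Three questions remain open. Theorem 3.4 gives no iteration count. It also requires a small stepsize, although Theorems 3.3 and 3.5 cover $\eta=1$. Finally, Theorems 4.1 and 4.2 leave a gap in the exponent when $s^*$ is proportional to $d$.

## A Proof of Technical Lemmas

### A.1 Proof of Lemma 5.2

Define $h_j=\beta_j-b_j^2/\beta_j$ for $j\in\mathcal S^*\setminus\mathcal W$, and $h_j=\beta_j$ for all other $j$. Then $h$ is supported in $\mathrm{supp}(\beta)$.

- For $j\in\mathcal S^*\setminus\mathcal W$, we have $h_j=\delta_j(1+b_j/\beta_j)$ with $0<b_j/\beta_j\le2/q$.
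- For $j\notin\mathcal S^*$, we have $h_j=\delta_j$.
- For $j\in\mathcal W$, we have $|h_j|\le|\delta_j|$, $b_j\le2|\delta_j|$ and $\delta_jh_j=\delta_j^2-b_j|\delta_j|$.

Consequently,
$$\|h\|\le3\|\delta\|/q,\qquad\langle\delta_{\mathcal O},h\rangle\ge\|\delta_{\mathcal O}\|^2-\Gamma,\qquad\|b_{\mathcal W}\|^2\le2\Gamma.$$

Let $\tilde v=1+\|b_{\mathcal M\setminus\mathcal W}\|^2$. Then $\langle\beta_{\mathcal M},h\rangle=v-\tilde v$ and $r=\tilde v+\|\delta_{\mathcal O}\|^2+\|b_{\mathcal M\cap\mathcal W}\|^2$. Substituting into (5.1) gives
$$\langle g,h\rangle\ge P-3H\Gamma,\qquad P=\mathbb E\Big[\frac{\|\delta_{\mathcal O}\|^2\tilde v}{v^2}+\Big(1-\frac{\tilde v}v\Big)^2\Big].\tag{A.1}$$
Since $P\ge q^d\|\delta\|^2$, part (a) follows.

For (b), note that $\mathbb E[\|\delta_{\mathcal O}\|^2/v]=\sum_jA_j\delta_j^2\ge qH\|\delta\|^2$. The event $\mathcal E^c$ contributes at most $qH\|\delta\|^2/2$ to this expectation. By Cauchy–Schwarz and $\|\delta_{\mathcal O}\|^4\le\|\delta\|^2r$,
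$$\frac{qH\|\delta\|^2}2\le\mathbb E\Big[\frac{\|\delta_{\mathcal O}\|^2\tilde v}{v^2}+\frac{\|\delta_{\mathcal O}\|^2}v\Big(1-\frac{\tilde v}v\Big);\mathcal E\Big]\le P+\sqrt{\Lambda H\|\delta\|^2P}.$$
The square root is at most $qH\|\delta\|^2/4+\Lambda P/q$. Hence $H\|\delta\|^2\le8\Lambda P/q^2$, and (A.1) completes the proof. □

### A.2 Proof of Lemma 5.3

Let $f(\beta)=(\log v_1+\xi_1^2/v_1)/2$ and condition on the missing pattern. The derivatives of orders one to three of $\log v_1$ and $1/v_1$ in unit directions are bounded by absolute constants. The residual $\xi_1$ is affine in $\beta$. It and its derivatives in unit directions are centered Gaussians with variance at most $5R^2$. Hence $f$ and its directional derivatives up to order three have $\psi_1$-norm at most $CR^2$.

Fix $\mathcal J$ of size $2\hat s$ and $l\in\{0,1,2\}$. Consider the process $\nabla^lf(\beta)[u^{\otimes l}]$, indexed by $\beta/R$ and $u$ in the unit ball of $\mathbb R^{\mathcal J}$. In $\psi_1$-norm it is bounded and Lipschitz with constant $CR^3$.

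Take $2^{-k}$-nets of the index set for $k\ge0$, of size at most $e^{C(k+1)\hat s}$. Link each net point to a nearest point of the previous net, and link the points of the first net to the zero function. A link at level $k$ has $\psi_1$-norm at most $CR^32^{-k}$. By Bernstein's inequality, its centered sample mean has magnitude at most
$$CR^32^{-k}\big(\sqrt{t_k/n}+t_k/n\big)$$
except with probability $2e^{-t_k}$.

Choose $t_k=C'(k+1)\lambda$ with $C'$ large. There are at most $e^{2\lambda}$ sets $\mathcal J$, so a union bound over links, $k$, $l$ and $\mathcal J$ costs at most $e^{-\lambda}$. Summing over $k$ and using continuity gives the result. □

### A.3 Proof of Lemma 5.4

In both parts $U\ge\tau$, so $r\le\|\beta_{\mathcal O}\|^2+3\sqrt{\tau U}\le4U$. By Chernoff's bound,
$$\mathbb P\big(\|\beta_{\mathcal M}\|^2\le pU/2\big)\le e^{-pU/(8B^2)}.\tag{A.2}$$
This remains true conditionally on $j\in\mathcal M$.

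(a) When $j$ is missing, $v\ge1+B^2$. Hence $1-H\ge p/2$, and (A.2) gives
$$\mathbb E[v^{-2};j\in\mathcal M]\le p\Big(\frac4{(pU)^2}+B^{-4}e^{-pU/(8B^2)}\Big)\le\frac C{pU^2}.$$
In particular, $D_j\le C/(pU)$.

Let $D_k^0=\mathbb E[\|\beta_{\mathcal O}\|^2/v^2;k\in\mathcal M]$. The pairing in Lemma 5.1(b) shows that $D_j^0\le D_k^0$ for all $k$. Therefore
$$UD_j^0\le\sum_k\beta_k^2D_k^0\le\mathbb E\big[\|\beta_{\mathcal O}\|^2/v\big]=UH-(1-H).$$
It follows that
$$\kappa_j\ge H-D_j^0-\frac{C\sqrt\tau}{pU^{3/2}}\ge\frac p{2U}-\frac{C\sqrt\tau}{pBU}\ge\frac p{4U}.$$
Thus $H=\kappa_j+D_j\le C\kappa_j/p^2$. By (5.1), $\mathrm{sign}(\beta_j)g_j\ge\kappa_jB-H\sqrt\tau\ge H$.

(b) Since $\sqrt U\ge B^2$, (A.2) gives
$$\mathbb Ev^{-3/2}\le\Big(\frac2{pU}\Big)^{3/2}+e^{-p\sqrt U/8}\le\frac C{p^3U^{3/2}}.$$
By Jensen's inequality, $H\le C/(p^2U)$. Now $\sqrt U$ is at least a large multiple of $\tau/p^4$. So (5.3) and (5.1) give
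$$\langle g,\beta\rangle\ge1-3\sqrt{\tau U}\,H\ge\tfrac12,\qquad\|g\|\le2\sqrt U\,H+1+4U\,\mathbb Ev^{-3/2}\le3.\qquad\square$$

### A.4 Proof of Lemma 5.5

Except with probability $d^2e^{-nq^2/8}\le e^{-\lambda}$, every pair of coordinates is jointly observed in at least $\hat s$ samples. Fix such missing patterns. The complete data $(x_i,y_i)_{i\le n}$ have a joint density.

(a) Fix disjoint sets $\mathcal I$ and $\mathcal J$ of sizes $\hat s-1$ and $\hat s$. Condition on the responses and on the covariates in $\mathcal I$. For $\beta\in\mathbb R^{\mathcal I}$ and $k\in\mathcal J$,
$$\partial_kL_n(\beta)=-\frac1n\sum_{i:\,k\in\mathcal O_i}\frac{\xi_i}{v_i}\,x_{ik}.$$
Almost surely, no $\beta\in\mathbb R^{\mathcal I}$ makes $\hat s$ residuals vanish. So for every $\beta$ this is a nonzero linear form in the $k$-th column of the design.

The pairs consisting of $\beta$ and the columns in $\mathcal J$ at which all $\hat s$ forms vanish therefore form a smooth manifold of dimension $n\hat s-1$. Its projection onto the $n\hat s$ entries of those columns is null. A union over $\mathcal I$ proves (a).

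(b) The map is analytic, so it suffices to show that its Jacobian determinant is nonzero at $\beta=0$. It is then a local diffeomorphism outside a null set. We have
$$\nabla^2L_n(0)=\frac1n\sum_{i=1}^n\Big[(x_i)_{\mathcal O_i}(x_i)_{\mathcal O_i}^\top+(1-y_i^2)\,\mathrm{diag}(1_{\mathcal M_i})\Big],$$
so this determinant is a polynomial in the data.

To see that the polynomial is nonzero, match $\mathcal S\setminus\mathcal S'$ with $\mathcal S'\setminus\mathcal S$. Give each matched pair $(j,k)$ its own sample in which both are observed, and set $x_i=e_j+e_k$ there. Set all other $x_i=0$ and all $y_i=1$. After reordering rows and columns, the Jacobian is diagonal with entries $1$ and $-\eta/n$. Hence the determinant is almost surely nonzero. □

## B Auxiliary Results

**Lemma B.1** (Absil et al., 2005, Theorem 3.2). Let $f$ be real analytic on a Euclidean space, and let $(z_t)$ be a bounded sequence. Suppose that, for some $\alpha>0$ and all large $t$,
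$$f(z_t)-f(z_{t+1})\ge\alpha\|\nabla f(z_t)\|\,\|z_{t+1}-z_t\|,$$
and that $f(z_{t+1})=f(z_t)$ implies $z_{t+1}=z_t$. Then $(z_t)$ converges.

**Lemma B.2** (Shub, 1987, Theorem III.7). Let $z$ be a fixed point of a smooth local diffeomorphism whose Jacobian at $z$ has an eigenvalue of modulus greater than $1$. Then $z$ has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2014). Statistical guarantees for the EM algorithm: From population to sample-based analysis. arXiv:1408.2156.

Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.

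Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models. *NIPS*.

Journée, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20.

Kwon, J., Qian, W., Caramanis, C., Chen, Y. and Davis, D. (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*.

Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.

Liu, H. and Barber, R. F. (2018). Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841.

Loh, P.-L. and Wainwright, M. J. (2012a). Corrupted and missing predictors: Minimax bounds for high-dimensional linear regression. *ISIT*.

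Loh, P.-L. and Wainwright, M. J. (2012b). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* 40.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2014). High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. arXiv:1412.8729.

Wu, C., Yang, C., Zhao, H. and Zhu, J. (2016). On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519.

Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *NIPS*.

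Xu, J., Hsu, D. and Maleki, A. (2018). Benefits of over-parameterization with EM. *NeurIPS*.

Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: A unified framework and statistical guarantees. arXiv:1511.08551.

Zhang, Y., Zhou, M., Xu, W., Fazel, M. and Du, S. S. (2026). Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551.
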